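# How Fast Diffusion Models Can Overfit, and How to Go Back: The Role of the Spectral Gap in Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models trained by gradient descent generalize before they overfit, and the window between the two events grows linearly with the training set size $n$. This window has been attributed to the loss landscape. We ask how much of it the landscape enforces, and whether a model that has left it can be brought back. We answer both questions in the random features model in which the window was derived, for data in dimension $d$. Among all methods that combine their gradients with scalar coefficients, the fastest one overfits after $(1+o(1))\log(n/d)/g$ steps, where $g$ is an explicit function of the condition number of the noisy data. Its training loss then descends a staircase whose heights we compute. On isotropic data, four gradient steps suffice however large $n/d$ is. In the other direction, we show that overfitting can be undone without the training set, by an affine combination of checkpoints that are all overfitted. For checkpoints taken at times $\tau_j$, this succeeds when $\sum_j\tau_{\rm mem}/\tau_j$ is large and is impossible when it is small.

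## 1 Introduction

Diffusion models [1] learn a score function by denoising their training data [2]. The exact minimizer of the training loss reproduces that data, so generalization depends on not reaching it. Bonnaire, Urfin, Biroli and Mézard [3] and Favero, Sclocchi and Wyart [4] found that the training dynamics provides such a protection. A good score appears at a time $\tau_{\rm gen}$ independent of $n$, while overfitting waits until $\tau_{\rm mem}\propto n$. In a random features model, the authors of [3] trace the two times to two well-separated bulks in the spectrum of the Hessian.

They observe the same scaling with momentum, with full batches and with Adam, and interpret it as a property of the loss landscape. This raises a question of complexity: *what is the smallest number of gradients with which one can overfit?* There is also a question in the opposite direction: *if only checkpoints saved after $\tau_{\rm mem}$ remain, is the generalizing model lost?* In the random features model both questions concern linear combinations of points on one training trajectory, and one spectral measure answers both.

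**Contributions and theoretical picture.** Table 1 summarizes the answer to the first question. The two bulks are separated by a factor $n/d$, and gradient descent with a constant step pays this factor in full. A method that exploits the empty interval between the bulks pays only its logarithm. We prove that the logarithm cannot be avoided with scalar coefficients, find its exact prefactor, and determine the optimal training loss on that scale (Theorem 2.1).

| Training method | Gradients needed to overfit |
|---|---|
| Gradient descent, constant step [3] | order $n/d$ |
| Fastest method that is stable at all curvatures | order $\sqrt{n/d}$ |
| Fastest method with scalar coefficients | $(1+o(1))\log(n/d)/g$ |
| The same, on isotropic data | at most 4 |
| Fastest method with $d\times d$ matrix coefficients | at most 2 |

*Table 1. The cost of overfitting. The third row assumes a covariance spectrum that fills an interval. Generalizing to a fixed accuracy takes $O(1)$ gradients.*

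For the second question, fit a polynomial in $\tau$ through the late checkpoints and evaluate it at $\tau=0$. The result behaves like a model stopped at the time $(\sum_j1/\tau_j)^{-1}$, which can lie inside the window. We also prove a converse: if this time lies well past $\tau_{\rm mem}$, no affine combination generalizes (Theorem 3.1).

As in the analytical part of [3], overfitting means a nonvanishing gap between the test and training losses. It is a weaker property than copying by the sampler [5].

**Related works.**

- The random features score model is due to George, Veiga and Macris [6], who compute its losses at convergence. Its gradient flow is studied in [3], and the kernel limit in [5, 7]. Wang, Wang and Cai [8] compare the scaling of the two times across particular optimizers. We know of no earlier sharp bound on the overfitting time over a whole class of optimizers.
- It is classical that conjugate gradients are fast on clustered spectra, often with plateaus [9, 10], and that Green's functions govern their rate [11]. Oymak [12] and Kelner et al. [13] obtain a logarithmic dependence on the condition number by alternating long and short steps, and [13] gives worst-case lower bounds for optimization. Our upper bounds use this idea. The threshold for the train–test gap, its exact constant and the heights of the staircase are new to our knowledge.
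- Urfin et al. [7] control memorization by truncating the spectrum of the Gram matrix, which requires the training set. Checkpoints of diffusion models are combined in [14] to tune weight averaging, and Bach [15] uses Richardson extrapolation to accelerate convergence and reduce regularization bias. We extrapolate backward in time. Our criterion is a quantitative Müntz–Szász condition [16], and its converse uses a compactly supported annihilating function in the manner of [17].
- The random matrix step adapts the leave-one-out argument of [18, 19]. It does not assume Gaussian equivalence or use replicas.

**Setting: score learning with random features.** Fix a diffusion time $t>0$, and put $a=e^{-t}$ and $\Delta=1-a^2$. The noisy version of a sample $x^\nu\in\mathbb R^d$ is $x_t^\nu=ax^\nu+\sqrt\Delta\,\xi$, with $\xi\sim\mathcal N(0,I_d)$. The score model and its loss are

$$
s_A(x)=\frac{A}{\sqrt p}\,\sigma\Big(\frac{Wx}{\sqrt d}\Big),\qquad 
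\mathcal L_{\rm train}(A)=\frac1{nd}\sum_{\nu=1}^n\mathbb E_\xi\big|\sqrt\Delta\,s_A(x_t^\nu)+\xi\big|^2 .
$$

The matrix $W\in\mathbb R^{p\times d}$ has frozen independent standard Gaussian entries. The matrix $A\in\mathbb R^{d\times p}$ is trained from $A=0$, where the loss equals 1. The loss $\mathcal L_{\rm test}$ is the same expression averaged over a fresh sample, and $\mathcal L_{\rm gen}=\mathcal L_{\rm test}-\mathcal L_{\rm train}$. As in [3], write $\sigma_\nu=\sigma(Wx_t^\nu/\sqrt d)$ and

$$
U=\frac1n\sum_\nu\mathbb E_\xi[\sigma_\nu\sigma_\nu^T],\qquad V=\frac1n\sum_\nu\mathbb E_\xi[\sigma_\nu\xi^T].
$$

## 2 Overfitting with few gradients

**Notations.** We take limits in the order used in [3]. First $d\to\infty$ with $n/d\to\psi$ and $n/p\to\gamma\in(0,\infty)$. Then $\psi\to\infty$ at fixed $\gamma$. We write $X\to x$, or $X=x+o(1)$, if

$$\lim_{\psi\to\infty}\limsup_{d\to\infty}\mathbb P(|X-x|>\varepsilon)=0\quad\text{for every }\varepsilon>0 .$$

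Constants $C,c>0$ may depend on $t,\gamma,\sigma$ and the data law, but not on $d$ or $\psi$.

**Assumptions.** (i) The samples are independent copies of $\Sigma^{1/2}z$, where the entries of $z$ are i.i.d. with a fixed centered sub-Gaussian law of variance 1. (ii) The spectrum of $\Sigma$ lies in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and its empirical distribution converges to a law $\rho_\Sigma$ of mean 1. (iii) The activation is odd, Lipschitz and nonlinear, with Hermite expansion $\sigma=\sum_j\mu_jHe_j/\sqrt{j!}$ and $\mu_1\ne0$. An example is $\tanh$.

We set

$$
\mu_*^2=\sum_{j\ge3}\mu_j^2,\qquad v^2=\sum_{j\ge3}\mu_j^2a^{2j},\qquad s^2=\mu_*^2-v^2,\qquad u_\pm=\gamma s^2+v^2(1\pm\sqrt\gamma)^2 .
$$

Here $v^2$ and $s^2$ are the $v_t^2$ and $s_t^2$ of [3]. In the units of $S=(n/p)U$, the interval $[u_-,u_+]$ is the support of their slow bulk $\rho_1$. Finally, let

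$$\kappa=\frac{a^2\lambda_++\Delta}{a^2\lambda_-+\Delta}.$$

**Gradient methods.** Consider any method whose next iterate lies in the linear span of the gradients at the previous iterates. Its coefficients may depend on the data in any way. This covers gradient descent with any schedule, momentum, Nesterov's method, conjugate gradients and weight averaging. After $k$ gradients, the iterate lies in the space $\mathcal K_k$ of matrices

$$
A=-\frac{n}{\sqrt{p\Delta}}\,V^Tq(S),\qquad \deg q<k. \tag{1}
$$

We call $r(u)=1-uq(u)$ the *residual* of $A$. Gradient descent with step sizes $\eta_i$, in these units, has residual $\prod_i(1-\eta_iu)$.

**The slow measure.** For $z>0$, let $\zeta(z)$ be the unique positive solution of

$$
\zeta=z+\gamma s^2+\frac{\gamma v^2\zeta}{v^2+\zeta}, \tag{2}
$$

and let $\beta(\lambda)=a^2\lambda/(a^2\lambda+\Delta)$. Lemma A.3 shows that there is a unique measure $\varrho$ on $[0,u_+]$ such that

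$$
\int\frac{z\,d\varrho(u)}{u+z}=\int\frac{\beta\,\zeta(z)}{\zeta(z)+(1-\beta)v^2}\,d\rho_\Sigma . \tag{3}
$$

It describes how the loss that remains after generalization is spread over the slow modes. Define

$$
\ell_j=\min\Big\{\int\pi^2\,d\varrho:\ \deg\pi\le j,\ \pi(0)=1\Big\}.
$$

Expanding (3) at $z=\infty$ gives the moments of $\varrho$, and hence every $\ell_j$. The first two values are

$$
\ell_0=\int\beta\,d\rho_\Sigma,\qquad 
\ell_1=\ell_0-\frac{v^2\big(\int\beta(1-\beta)\,d\rho_\Sigma\big)^2}{\int\beta(1-\beta)\big[(1-\beta)v^2+\gamma\mu_*^2\big]\,d\rho_\Sigma}. \tag{4}
$$

The number $\ell_0$ is the test loss of the best linear score, which is the true score for Gaussian data. It is the value of both losses inside the generalization window.

**Theorem 2.1.** *Suppose that $\lambda_-<\lambda_+$ and that $\rho_\Sigma$ has a density bounded away from zero on $[\lambda_-,\lambda_+]$. For $\alpha>0$, let*

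$$
g=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad k=\Big\lfloor\frac{\alpha\log\psi}{g}\Big\rfloor .
$$

*(i) If $\alpha<1$, then*

$$\sup\big\{|\mathcal L_{\rm gen}(A)|:\ A\in\mathcal K_k,\ \mathcal L_{\rm train}(A)\le1\big\}\to0 .$$

*(ii) The sequence $(\ell_j)$ is strictly decreasing. If $\alpha$ is not an integer, then*

$$\min_{A\in\mathcal K_k}\mathcal L_{\rm train}(A)\to\ell_{\lfloor\alpha\rfloor},$$

*and the minimizer satisfies $\mathcal L_{\rm gen}\ge\ell_0-\ell_{\lfloor\alpha\rfloor}-o(1)$.*

*(iii) Plain gradient descent with $k$ predetermined positive step sizes attains the training loss in (ii) and satisfies the same bound on $\mathcal L_{\rm gen}$.*

Overfitting therefore becomes possible after $\log\psi/g$ gradients, and each further $\log\psi/g$ gradients buy exactly one stair. The minimizer in (ii) is the conjugate gradient iterate, so the staircase is the learning curve of that algorithm. In the schedule of (iii), only $\lfloor\alpha\rfloor$ steps are longer than $O(1/\psi)$.

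The next result gives the other rows of Table 1. It needs no density assumption. Let $L=2\mu_1^2\psi(a^2\lambda_++\Delta)$, which bounds the fast bulk with a factor 2 to spare. Call an iterate *stable* if $|r|\le1$ on all of $[0,L]$. This is the natural requirement on a method that knows only an upper bound on the curvature.

**Theorem 2.2.**

*(i) Every stable $A\in\mathcal K_k$ with $k\le\sqrt\psi$ has $|\mathcal L_{\rm gen}|\le Ck/\sqrt\psi+o(1)$. In particular, for fixed $k$, gradient descent with step $1/L$ has*

$$\mathcal L_{\rm test}\le\ell_0+\Big(1-\frac1{2\kappa}\Big)^{2k}+o(1).$$

*Some stable iterate with $k=2\lceil\sqrt L\rceil$ has $\mathcal L_{\rm gen}\ge c-o(1)$.*

*(ii) If $\Sigma=I_d$, then for each $j$, gradient descent with $3j+1$ predetermined steps reaches $\mathcal L_{\rm train}\to\ell_j$ and $\mathcal L_{\rm test}\ge\ell_0-o(1)$.*

*(iii) For general $\Sigma$, the same two conclusions hold for some $A=\sum_{i=0}^{j}C_iV^TU^i$ with $C_i\in\mathbb R^{d\times d}$, that is, for a combination of $j+1$ gradients with matrix coefficients.*

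Part (ii) covers the default setting of the random features simulations in [3]. There (4) reads

$$\ell_0=a^2,\qquad \ell_1=\frac{a^2\gamma\mu_*^2}{\Delta v^2+\gamma\mu_*^2}.$$

For a strongly overparameterized network, where $\gamma$ is small, four steps bring the training loss close to zero. Part (iii) rests on a feature of score learning: the fast bulk has $d$ eigenvalues and the network has $d$ outputs. One matrix coefficient can therefore cancel the whole bulk.

## 3 Returning to the generalization window

**Setting.** We now consider the gradient flow $\dot A=-d^2\nabla\mathcal L_{\rm train}$ of [3]. It has the form (1) with residual $e^{-\theta u}$, where

$$\theta=2\Delta\,\tau\,d/n .$$

Up to a constant, $\theta$ is $\tau/\tau_{\rm mem}$. Let $A_1,\dots,A_m$ be checkpoints at fixed distinct times $\theta_1,\dots,\theta_m>0$. Each of them is overfitted, since Lemmas A.3 and A.4 give

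$$
\mathcal L_{\rm test}(A_j)\ge\ell_0+\gamma\mu_*^2\int\frac{(1-e^{-\theta_ju})^2}{u}\,d\varrho(u)-o(1),
$$

and this bound increases with $\theta_j$. Define

$$
H=\sum_{j=1}^m\frac1{\theta_j},\qquad 
A^\circ=\sum_{j=1}^m\Big(\prod_{i\ne j}\frac{\theta_i}{\theta_i-\theta_j}\Big)A_j . \tag{5}
$$

The matrix $A^\circ$ is the value at time zero of the polynomial that interpolates the checkpoints. It uses only their weights and the ratios of their times. For two checkpoints at $\tau$ and $2\tau$, it is $2A(\tau)-A(2\tau)$.

**Theorem 3.1.** *The constants below do not depend on the number of checkpoints or on their times.*

*(i) If $H>u_+$, then*

$$
|\mathcal L_{\rm test}(A^\circ)-\ell_0|+|\mathcal L_{\rm gen}(A^\circ)|\le C\min\Big\{\frac1H,\ \frac1{(H-u_+)\sqrt{\min_j\theta_j}}\Big\}+o(1).
$$

*(ii) For each $H_0<(u_+-u_-)/4$ there is $c>0$ such that, if $H\le H_0$,*

$$
\inf\Big\{\mathcal L_{\rm test}\Big(\sum_jb_jA_j\Big):\ b\in\mathbb R^m,\ \sum_jb_j=1\Big\}\ge\ell_0+c-o(1).
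$$

A checkpoint at time $\tau$ thus contributes an amount of order $\tau_{\rm mem}/\tau$, and the contributions add. Two ways of saving checkpoints illustrate the criterion.

**Regular intervals.** If $\theta_j=\theta+j\delta$, then $H$ diverges with $m$. However late the first checkpoint is, one can recover the generalizing loss to any accuracy by continuing to train and save.

**Geometric intervals.** If $\theta_j=2^j\theta$, then $H<1/\theta$. For large $\theta$, no number of checkpoints is enough.

The rule that inverse times add is more general than the random features model. Lemma A.5 proves a deterministic version for any fixed features and any training set.

## 4 Conclusions

In the model where $\tau_{\rm mem}\propto n$ was derived, the linear scaling is a joint property of the landscape and the optimizer. Against all methods with scalar coefficients, the landscape guarantees a window of $\log(n/d)/g$ steps. Against matrix coefficients, it guarantees no growing window. Leaving the window is also reversible, under a condition on $\sum_j1/\tau_j$ that is necessary and sufficient up to a constant factor.

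**Limitations and future works.**

- The results concern the losses of a random features model at one noise level. They make no claim about copying by the sampler or about networks that learn their features.
- Gradients and weights are exact. Long steps amplify errors, and the coefficients in (5) are exponentially large in $\min_j\theta_j$ when the method succeeds. Minibatch noise and rounding will limit how late one can go back.
- Adam rescales each coordinate separately and is outside the class of Theorem 2.1.
- We do not determine the staircase at integer $\alpha$, or the exact threshold for $H$ between $(u_+-u_-)/4$ and $u_+$.

# Supplementary Material

## A Proofs of the analytical results

Sects. A.1–A.4 reduce both losses to a spectral measure and describe its two scales. Sects. A.5–A.7 prove the theorems.

### A.1 Notations and closed form of the iterates

We write $\|\cdot\|$ for the operator norm and $\|M\|_2^2=\operatorname{Tr}(M^*M)/d$. The symbols $o_d(1)$ and $O_d(1)$ mean vanishing and bounded in probability as $d\to\infty$ *at fixed $\psi$*. An operator is *negligible* if $\|M\|_2=o_d(1)$. A bound $O(\cdot)$ has a constant independent of $\psi$, and holds for large $\psi$ with probability tending to 1 as $d\to\infty$.

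Let $\hat\Sigma=\frac1n\sum_\nu x^\nu x^{\nu T}$ and $\Sigma_t=a^2\Sigma+\Delta I$. Covariance estimation and the Hanson–Wright inequality [20] give

$$
\|\hat\Sigma-\Sigma\|+\|W^TW/p-I\|=O(\psi^{-1/2}),\qquad \mathbb P(|x_t|^2<d/2)\le Ce^{-cd}, \tag{6}
$$

and $|x_t|/\sqrt d\to1$ in $L^2$.

Let $\mathcal H$ be the Hilbert space of functions $f(\nu,\xi)$ with squared norm $\sum_\nu\mathbb E_\xi f^2$. Let $P$ be the rank-$n$ projection onto the functions that do not depend on $\xi$. Define $Y,Z:\mathbb R^d\to\mathcal H$ and $\Psi:\mathbb R^p\to\mathcal H$ by

$$
Ye=\frac{e\cdot\xi}{\sqrt n},\qquad Ze=\frac{e\cdot x_t^\nu}{\sqrt n},\qquad \Psi b=\frac{b\cdot\sigma_\nu}{\sqrt p}.
$$

Then $Y^*Y=I$, $PY=0$, $(I-P)Z=\sqrt\Delta\,Y$, $Z^*PZ=a^2\hat\Sigma$ and $\Psi^*\Psi=S$. In terms of $B=-\sqrt{\Delta/n}\,A^T$,

$$\mathcal L_{\rm train}=\|\Psi B-Y\|_2^2 .$$

The gradient is proportional to $\Psi^*(\Psi B-Y)$, which gives (1) by induction. With $K=\Psi\Psi^*$, equation (1) reads $B=\Psi^*q(K)Y$. Define the probability measure $\mu$ by $\int h\,d\mu=\operatorname{Tr}(Y^*h(K)Y)/d$. Then

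$$
\mathcal L_{\rm train}=\int r^2\,d\mu,\qquad \|B\|_2^2=\int\frac{(1-r)^2}{u}\,d\mu,\qquad \|B\|^2\le\sup_{0<u\le\|K\|}\frac{(1-r(u))^2}{u}. \tag{7}
$$

### A.2 Linear and nonlinear parts of the features

Let $\sigma_\perp(y)=\sigma(y)-\mu_1y$ and $\hat x=x/|x|$. Put

$$
\Psi_1=\mu_1\sqrt{\frac n{dp}}\,ZW^T,\qquad \Psi_\perp b=\frac{b\cdot\sigma_\perp(W\hat x_t^\nu)}{\sqrt p}.
$$

The columns of $\Psi_1+\Psi_\perp$ are $f_{w_i}/\sqrt p$, where the $w_i$ are the rows of $W$ and

$$f_w=\mu_1\frac{w\cdot x_t^\nu}{\sqrt d}+\sigma_\perp(w\cdot\hat x_t^\nu)\in\mathcal H .$$

**Lemma A.1.** *The operator $\Psi-\Psi_1-\Psi_\perp$ is negligible, and $\|\Psi\|=O_d(1)$. The map $w\mapsto f_w$ is odd and $O_d(1)$-Lipschitz. Given the data, its covariance is*

$$
K_\infty=K_0+E,\qquad K_0=\mu_1^2\frac ndZZ^*+v^2P,
$$

*where $E$ is negligible and $\operatorname{Tr}E=ns^2$.*

*Proof.* Since $\sigma_\perp$ is Lipschitz,

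$$\mathbb E\|\Psi-\Psi_1-\Psi_\perp\|_2^2\le C\,\frac nd\,\mathbb E\big(|x_t|/\sqrt d-1\big)^2\to0 .$$

For a unit vector $e$, we have $(e\cdot\hat x)^2\le2(e\cdot x)^2/d+\mathbf 1\{|x|^2<d/2\}$. Summing over samples and using (6) gives the Lipschitz bound.

The same bound holds for the odd map $w\mapsto\sigma(w\cdot x_t^\nu/\sqrt d)$. Given the data, $\sqrt p\,P\Psi$ is therefore an $n\times p$ matrix with independent centered columns of sub-Gaussian norm $O_d(1)$. The standard net bound [20] gives $\|P\Psi\|=O_d(1)$. The Gaussian Poincaré inequality in $\xi$ gives $\|(I-P)\Psi\|^2\le Cn\|W\|^2/(pd)=O_d(1)$.

The two terms of $f_w$ are uncorrelated, because the second has no Hermite component of degree 1 in $w$. The covariance of the second has kernel $k_\perp(\hat x\cdot\hat x')$, where $k_\perp(y)=\sum_{j\ge3}\mu_j^2y^j$, and has trace $n\mu_*^2$. For independent samples, $x_t\cdot\hat x_t'$ is sub-Gaussian, so (6) gives

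$$
\mathbb E\,k_\perp(\hat x_t\cdot\hat x_t')^2\le\mu_*^4\,\mathbb E(\hat x_t\cdot\hat x_t')^4\le Cd^{-2}. \tag{8}
$$

The blocks $\nu\ne\nu'$ are thus negligible. For two independent noisings of one sample, $\hat x_t\cdot\hat x_t'\to a^2$ in probability. Since $k_\perp$ is bounded and continuous with $k_\perp(a^2)=v^2$, the diagonal blocks differ from $v^2P$ by a negligible operator. ∎

**Lemma A.2.** *(i) Let $\hat K=(\Psi_1+\Psi_\perp)(\Psi_1+\Psi_\perp)^*$. For each $z>0$, the quantity $z\operatorname{Tr}(Y^*(\hat K+z)^{-1}Y)/d$ converges to the right side of (3).*

*(ii) There is an operator $\Psi_\perp'$ such that $\|\Psi_\perp'\|^2\le u_+$ and $\Psi_\perp-\Psi_\perp'$ is negligible.*

*Proof.* **Averaging over the features.** Fix $\psi$ and condition on data for which the Lipschitz constant of $f_w$ and $\operatorname{Tr}K_\infty/d$ are bounded. Constants in this step may depend on these bounds, on $\psi$ and on $z$. The Gaussian Poincaré inequality in $w$ gives $\|K_\infty\|\le C$ and, for every bounded operator $N$,

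$$
\operatorname{Var}\langle f_w,Nf_w\rangle\le C\|N\|^2\operatorname{Tr}K_\infty\le Cd\|N\|^2. \tag{9}
$$

Let $Q=(\hat K+z)^{-1}$, and let $Q_i$ be the same resolvent without the neuron $f_i=f_{w_i}$. Put $\chi_i=\langle f_i,Q_if_i\rangle/p$. Then $Qf_i=Q_if_i/(1+\chi_i)$, and $Q_i-Q$ has rank at most one and norm at most $1/z$.

Let $\omega=1+\mathbb E_W\operatorname{Tr}(QK_\infty)/p$. By the Efron–Stein inequality, $\operatorname{Tr}(QK_\infty)/p$ has variance at most $C/d$. With (9), this gives $\mathbb E(1+\chi_i-\omega)^2\le C/d$.

Set $\bar Q=(K_\infty/\omega+z)^{-1}$. For $N$ of bounded norm and independent of $W$, the resolvent identity gives

$$
\operatorname{Tr}N(\bar Q-Q)=\sum_{i=1}^p\bigg[\frac{\langle f_i,\bar QNQ_if_i\rangle}{p(1+\chi_i)}-\frac{\operatorname{Tr}(\bar QNQK_\infty)}{p\,\omega}\bigg].
$$

By the preceding estimates, each bracket has $L^1$ norm at most $Cd^{-1/2}$. Hence $\operatorname{Tr}N(\bar Q-Q)/d=o_d(1)$. Write $\hat\zeta=\omega z$, which lies in $[z,z+\operatorname{Tr}K_\infty/p]$ and so is $O(1)$. The choices $N=YY^*$ and $N=K_\infty$ yield

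$$
\frac zd\operatorname{Tr}Y^*QY=\frac{\hat\zeta}d\operatorname{Tr}Y^*(K_\infty+\hat\zeta)^{-1}Y+o_d(1), \tag{10}
$$

$$
\hat\zeta=z+\frac{\hat\zeta}p\operatorname{Tr}K_\infty(K_\infty+\hat\zeta)^{-1}+o_d(1). \tag{11}
$$

**Solving the equations.** Replacing $K_\infty$ by $K_0$ changes (10) by $o_d(1)$, since $E$ is negligible. It lowers the trace in (11) by

$$\hat\zeta\operatorname{Tr}\big[(K_\infty+\hat\zeta)^{-1}E(K_0+\hat\zeta)^{-1}\big].$$

Each resolvent here differs from $1/\hat\zeta$ by an operator with $\|\cdot\|_2=O_d(1)$, so this expression equals $ns^2/\hat\zeta+d\,o_d(1)$. Since $K_0-v^2P$ is positive of rank at most $d$, (11) becomes

$$
\hat\zeta=z+\gamma s^2+\frac{\gamma v^2\hat\zeta}{v^2+\hat\zeta}+\vartheta\,\frac{\gamma\hat\zeta}{\psi}+o_d(1),\qquad \vartheta\in[0,1].
$$

The right side of (2) is concave and bounded in $\zeta\ge0$ and positive at 0. Its positive fixed point is therefore unique, and $\hat\zeta\to\zeta(z)$. The Woodbury formula gives

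$$
\hat\zeta\,Y^*(K_0+\hat\zeta)^{-1}Y=I-\Delta\Big[\Delta+\frac{a^2\hat\zeta}{v^2+\hat\zeta}\hat\Sigma+\frac{\hat\zeta d}{\mu_1^2n}\Big]^{-1}.
$$

Taking the normalized trace and using (6) proves (i).

**The nonlinear part.** Repeat the argument with the linear term of $f_w$ removed. Now $\vartheta=0$, so $\hat\zeta=\zeta(z)+o_d(1)$. From $\operatorname{Tr}\hat KQ=\sum_i\chi_i/(1+\chi_i)$ we obtain

$$\frac1p\operatorname{Tr}(\Psi_\perp^*\Psi_\perp+z)^{-1}=\frac1{\zeta(z)}+o_d(1).$$

Written in terms of $1/\zeta$, (2) is the Marchenko–Pastur equation for $\gamma s^2+v^2G^TG/p$, where $G$ is an $n\times p$ standard Gaussian matrix. That law has upper edge $u_+$ and mean $\gamma\mu_*^2$. By (9), $\operatorname{Tr}(\Psi_\perp^*\Psi_\perp)/p$ converges to the same mean. The eigenvalues $y_i$ of $\Psi_\perp^*\Psi_\perp$ thus satisfy $\sum_i(y_i-u_+)_+/d=o_d(1)$. Truncating the singular values of $\Psi_\perp$ at $\sqrt{u_+}$ proves (ii). ∎

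### A.3 The two scales of the spectral measure

Let $\Psi'=\Psi_1+\Psi_\perp'$, and define $K'$ and $\mu'$ from $\Psi'$ as in Sect. A.1. The operators $\Psi$ and $\Psi'$ have norms $O_d(1)$ and a negligible difference. It follows that

$$
\int h\,d\mu=\int h\,d\mu'+o_d(1) \tag{12}
$$

for every polynomial $h$, and then for every continuous $h$. The function $h$ may depend on $\psi$.

**Lemma A.3.** *(i) The spectrum of $K'$ lies in $[0,u_+]$, except for $d$ eigenvalues*

$$u_i=\mu_1^2\psi\,\lambda_i(\Sigma_t)+O(\sqrt\psi).$$

*(ii) Let $\mathcal F$ be the span of their eigenvectors. Then $|Y^*f|\ge c|f|$ on $\mathcal F$. In particular, $\mu'\ge(c^2/d)\sum_i\delta_{u_i}$.*

*(iii) The restriction of $\mu'$ to $[0,u_+]$ converges weakly to a measure $\varrho$ satisfying (3). This measure has a continuous positive density on $(u_-,u_+)$.*

*Proof.* By (6), the $d$ nonzero squared singular values of $\Psi_1$ are $\mu_1^2\psi(\lambda_i(\Sigma_t)+O(\psi^{-1/2}))$. Adding $\Psi_\perp'$ moves every singular value by at most $\sqrt{u_+}$. This proves (i).

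A unit vector $f\in\mathcal F$ equals $\Psi'b$ with $|b|=O(\psi^{-1/2})$. Hence $f=Ze+O(\psi^{-1/2})$ for some $e$, and $|e|\ge c$ because $\|Z\|=O(1)$. Since $Y^*Z=\sqrt\Delta\,I$, (ii) follows.

For any two operators $M,M'$, the resolvent identity gives

$$\|(MM^*+z)^{-1}-(M'M'^*+z)^{-1}\|_2\le z^{-3/2}\|M-M'\|_2 .$$

Lemma A.2(i) therefore applies to $\int z(u+z)^{-1}d\mu'$. The eigenvalues $u_i$ contribute $O(z/\psi)$ to this integral. The functions $(u+z)^{-1}$ span a dense subspace of $C[0,u_+]$, which gives the existence and uniqueness of $\varrho$ and the convergence.

Both sides of (3) extend analytically to nonreal $z$. Since $1/\zeta$ is a Marchenko–Pastur transform, $\zeta$ has continuous nonreal boundary values at $z=-u$ for $u\in(u_-,u_+)$. At these points, the right side of (3) has imaginary part

$$\operatorname{Im}\zeta\int\frac{\beta(1-\beta)v^2}{|\zeta+(1-\beta)v^2|^2}\,d\rho_\Sigma\ne0 .$$

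Stieltjes inversion gives the density. ∎

### A.4 The test loss

For $M\in\mathbb R^{d\times d}$, let

$$\mathcal R_\Sigma(M)=\frac{a^2}d\operatorname{Tr}(M^T\Sigma M)+\|\sqrt\Delta\,M-I\|_2^2$$

be the loss of a linear denoiser. Its minimum over $M$ tends to $\ell_0$.

**Lemma A.4.** *Let $M=\mu_1\sqrt{n/(dp)}\,W^TB$. Uniformly in $B$, and up to an additive error $o_d(1)(1+\|B\|^2)$,*

$$
\mathcal L_{\rm test}=\mathcal R_\Sigma(M)+\gamma\mu_*^2\|B\|_2^2\ \ge\ \ell_0+\gamma\mu_*^2\|B\|_2^2, \tag{13}
$$

$$
|\mathcal L_{\rm gen}|\le C\big(\|B\|_2+\psi^{-1/2}\big)\big(1+\mathcal L_{\rm train}+\|B\|_2\big). \tag{14}
$$

*Proof.* In $L^2$ of a fresh pair $(x,\xi)$, define

$$\tilde Ye=e\cdot\xi,\qquad \tilde Ze=e\cdot x_t,\qquad \tilde\Psi_\perp b=\sqrt{n/p}\;b\cdot\sigma_\perp(W\hat x_t).$$

As in Lemma A.1, normalizing $x_t$ in the nonlinear term is a negligible change. It is therefore enough to expand $\|\tilde ZM-\tilde Y+\tilde\Psi_\perp B\|_2^2$. The first part gives $\|\tilde ZM-\tilde Y\|_2^2=\mathcal R_\Sigma(M)$.

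By (8), each off-diagonal entry of $\tilde\Psi_\perp^*\tilde\Psi_\perp$ has mean square at most $Cd^{-2}$. Each diagonal entry has mean $(n/p)\mu_*^2$. By the Poincaré inequality in $w$, its variance is at most $C\|\mathbb E\hat x_t\hat x_t^T\|\le C/d$. Thus $\tilde\Psi_\perp^*\tilde\Psi_\perp-\gamma\mu_*^2I$ is negligible.

Again by (8), the Hilbert–Schmidt norm of $\mathbb E_W\tilde\Psi_\perp\tilde\Psi_\perp^*$ is at most $Cn/d$. The Cauchy–Schwarz inequality then gives $\mathbb E\|\tilde\Psi_\perp^*\tilde Z\|_2^2\le C\psi d^{-1/2}$, and likewise for $\tilde Y$. The cross term vanishes, which proves (13).

On the training set, $\Psi'B-Y=ZM-Y+\Psi_\perp'B$, where

$$\|ZM-Y\|_2^2=\mathcal R_{\hat\Sigma}(M),\qquad \|\Psi_\perp'B\|_2\le\sqrt{u_+}\,\|B\|_2 .$$

Also $\sqrt\Delta\|M\|_2\le1+\mathcal R_{\hat\Sigma}(M)^{1/2}$, and (6) gives $|\mathcal R_\Sigma(M)-\mathcal R_{\hat\Sigma}(M)|\le C\psi^{-1/2}\|M\|_2^2$. Combining these bounds with (13) proves (14). ∎

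### A.5 Proof of Theorem 2.1

Let $J=\mu_1^2[a^2\lambda_-+\Delta,\,a^2\lambda_++\Delta]$. Enlarge it by $C\psi^{-1/2}$ on both sides to an interval $J'$ that contains every $u_i/\psi$. Let $r$ be a polynomial of degree at most $k$, and put $R(y)=r(\psi y)$.

**The fast bulk controls the polynomial.** Markov's inequality [16] states that $|R'|\le2k^2|J'|^{-1}\max_{J'}|R|$ on $J'$. So $|R|$ is at least half its maximum on a subinterval of length $|J'|/(4k^2)$. We have $k^2\ll\sqrt\psi$, and the density of $\rho_\Sigma$ is bounded below. By Lemma A.3(i), this subinterval contains at least $cd/k^2$ of the points $u_i/\psi$. Lemma A.3(ii) then gives, simultaneously for all $r$,

$$
\max_{J'}|R|\le Ck\Big(\int r^2d\mu'\Big)^{1/2}. \tag{15}
$$

At fixed $\psi$, the quadratic form $\int r^2d\mu'$ in the coefficients of $r$ is therefore positive definite uniformly in $d$. Applying (12) to monomials gives $\int r^2d\mu=(1+o_d(1))\int r^2d\mu'$ uniformly in $r$.

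From now on, let $r$ be any residual with $\mathcal L_{\rm train}\le1$. Then $\int r^2d\mu'\le2$, and the coefficients of $r$ and the norm $\|B\|$ are $O_d(1)$. The errors in (12) and in Lemma A.4 are thus $o_d(1)$ uniformly over these residuals, including those chosen from the data.

**Only low degrees reach the slow modes.** Bernstein's growth inequality [16] states that, for complex $y$,

$$|R(y)|\le e^{k\mathcal G(y)}\max_J|R|,\qquad \mathcal G(y)=\log\big|\tilde y+\sqrt{\tilde y^2-1}\big| .$$

Here $y\mapsto\tilde y$ is the affine map of $J$ onto $[-1,1]$, and the root is chosen so that $\mathcal G\ge0$. The function $\mathcal G$ is smooth near 0, and $\mathcal G(0)=g$. On the circle $|y|=1/k$ we get $|R|\le Cke^{gk}\le Ck\psi^\alpha$.

By Cauchy's estimate, the coefficient of $u^i$ in $r$ has modulus at most $Ck\psi^\alpha(k/\psi)^i$. Let $j=\lfloor\alpha\rfloor$, and let $r_{\le j}$ be the part of $r$ of degree at most $j$. Summing the remaining terms gives

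$$
|r(u)-r_{\le j}(u)|\le C\,k^{j+2}\,\psi^{\alpha-j-1}\,u^{j+1}\qquad(0\le u\le u_+). \tag{16}
$$

The prefactor of $u^{j+1}$ tends to zero.

**Proof of (i).** If $\alpha<1$, then $r_{\le0}=1$. By (16), the interval $[0,u_+]$ contributes $o(1)$ to $\int(1-r)^2u^{-1}d\mu'$. The fast eigenvalues contribute $O(1/\psi)$, because $u_i\ge c\psi$ and $\int r^2d\mu'\le2$. So $\|B\|_2\to0$ uniformly by (7), and (14) proves (i).

**Lower bound on the loss.** Since $\varrho$ has infinite support, its moment matrices are positive definite. By Lemma A.3(iii), the minimum of $\int_{[0,u_+]}\pi^2d\mu'$ over $\deg\pi\le j$ and $\pi(0)=1$ converges to $\ell_j$. Together with (16), this gives $\mathcal L_{\rm train}\ge\ell_j-o(1)$ on $\mathcal K_k$.

**Upper bound.** Let $\pi_j$ be the unique minimizer defining $\ell_j$. It is orthogonal to all polynomials of degree less than $j$ under the measure $u\,d\varrho(u)$. It therefore has degree exactly $j$, with all its roots in $(0,u_+)$. In particular $\pi_j\ne\pi_{j-1}$, so $\ell_j<\ell_{j-1}$.

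Let $T$ be the Chebyshev polynomial of degree $k-j$ for the interval $J'$, normalized by $T(0)=1$. Take

$$r(u)=\pi_j(u)\,T(u/\psi).$$

All its roots are positive and deterministic. It is the residual of gradient descent with their reciprocals as step sizes.

On $[0,u_+]$, we have $T(u/\psi)=1-O(k/\psi)$, because the roots of $T$ lie in $J'$. On $\psi J'$,

$$|r|\le C_j\,\psi^j\,e^{-(k-j)(g-O(\psi^{-1/2}))}\le C_j'\,\psi^{j-\alpha},$$

which tends to zero when $\alpha>j$. Hence $\mathcal L_{\rm train}\to\ell_j$ by (7), (12) and Lemma A.3. For both this iterate and the minimizer, (13) gives $\mathcal L_{\rm test}\ge\ell_0-o(1)$. This proves (ii) and (iii). ∎

### A.6 Proof of Theorem 2.2

**Stable methods.** At fixed $\psi$, stable residuals of degree at most $k$ have bounded coefficients, so (12) and Lemma A.4 apply uniformly. The measure $\mu'$ is supported in $[0,L]$, so $\mathcal L_{\rm train}\le1+o(1)$. Markov's inequality gives

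$$|1-r(u)|\le\min\{2,\ 2k^2u/L\}\qquad(0\le u\le L).$$

By (7), $\|B\|_2^2\le4k^2/L+o(1)$, and (14) bounds the gap.

The residual $(1-u/L)^k$ is stable. On the fast bulk it is at most $(1-1/(2\kappa))^k+o(1)$, and the slow modes have total mass $\ell_0+o(1)$. This gives the bound for gradient descent.

For the last claim of (i), let $l=\lceil\sqrt L\rceil$ and

$$r(u)=T_l(1-2u/L)\,(1-u/L)^l,$$

where $T_l$ is the standard Chebyshev polynomial. This residual is stable and tends to zero on the fast bulk. On $[0,u_+]$ it converges uniformly to $\cos(2\sqrt u)$. Thus $\mathcal L_{\rm train}\to\int\cos^2(2\sqrt u)\,d\varrho<\ell_0$, and (13) gives the gap.

**Isotropic data.** Here $u_i=\mu_1^2\psi(1+O(\psi^{-1/2}))$. The residual

$$r(u)=\pi_j(u)\Big(1-\frac u{\mu_1^2\psi}\Big)^{2j+1}$$

has $3j+1$ positive roots. It is $O(\psi^j\psi^{-j-1/2})$ on the fast bulk and converges uniformly to $\pi_j$ on $[0,u_+]$. We conclude as in Sect. A.5.

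**Matrix coefficients.** Let $F:\mathbb R^d\to\mathcal F$ be $Y$ followed by the orthogonal projection onto $\mathcal F$. By Lemma A.3(ii), $F$ is invertible and $\|F^{-1}\|=O(1)$. Let $D$ be the restriction of $K'$ to $\mathcal F$, and set

$$
N=F^{-1}D^{-j-1}\pi_j(D)F,\qquad B=\Psi^*q_j(K)Y+\Psi^*K^jYN,\qquad q_j(u)=\frac{1-\pi_j(u)}u .
$$

This $B$ has the required form, with $\|N\|=O(1/\psi)$ and $\|B\|=O_d(1)$. Up to a negligible operator,

$$Y-\Psi B=\pi_j(K')Y-K'^{\,j+1}YN .$$

The projection of the right side onto $\mathcal F$ is exactly zero. On $\mathcal F^\perp$, its second term has norm $O(1/\psi)$. Hence $\mathcal L_{\rm train}\to\ell_j$, and (13) bounds the test loss. ∎

### A.7 Proof of Theorem 3.1

The next lemma is deterministic and holds for any bounded operator $\Psi$.

**Lemma A.5.** *Let $\mathcal T$ be a sum of independent exponential variables with rates $\theta_1,\dots,\theta_m$. The residual of $A^\circ$ is $r(u)=\mathbb P(\mathcal T>u)$, and $0\le1-r(u)\le u/H$. Consequently, for every $B$,*

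$$
\|B^\circ\|^2\le\frac1H,\qquad \mathcal L_{\rm train}(B^\circ)\le\mathcal L_{\rm train}(B)+2\sqrt H\,\|B\|_2 .
$$

*Proof.* Let $b_j$ be the coefficients in (5). Partial fractions give

$$\prod_j\frac{\theta_j}{\theta_j+y}=\sum_jb_j\frac{\theta_j}{\theta_j+y}.$$

The left side is $\mathbb Ee^{-y\mathcal T}$. So $\sum_jb_j=1$ and $\sum_jb_je^{-\theta_ju}=\mathbb P(\mathcal T>u)$.

We next use an argument from reliability theory [21]. The density of $\mathcal T$ is log-concave, so $-\log r$ is convex, and it vanishes at 0. Since $\mathbb E\mathcal T=H$ and $r(\mathcal T)$ is uniform on $[0,1]$, Jensen's inequality gives $-\log r(H)\le1$. Thus $r(u)\ge e^{-u/H}$ for $u\le H$, and $1-r(u)\le u/H$ for all $u\ge0$. The norm bound follows from (7).

Finally, $ur(u)\le\mathbb E\mathcal T=H$, so $r^2\le z/(u+z)+H/z$ for every $z>0$. The integral $\int z(u+z)^{-1}d\mu$ is the minimum over $B$ of $\mathcal L_{\rm train}(B)+z\|B\|_2^2$. Integrating and optimizing over $z$ gives the last bound. ∎

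**Proof of (i).** The residual $r$ takes values in $[0,1]$ and tends to zero on the fast bulk. Hence $\mathcal L_{\rm train}(A^\circ)\le\ell_0+o(1)$. Let $\varepsilon=\mathbb P(\mathcal T\le u_+)$. By (7), (12) and Lemma A.5,

$$\|B^\circ\|_2^2\le\varepsilon/H+o(1).$$

Lemma A.5 gives $\varepsilon\le u_+/H$. Since $\operatorname{Var}\mathcal T\le H/\min_j\theta_j$, Chebyshev's inequality also gives

$$\varepsilon\le\frac{H}{(H-u_+)^2\min_j\theta_j}.$$

Inserting these bounds in (14) controls the gap, and thus bounds $\mathcal L_{\rm test}-\ell_0$ from above. The lower bound is (13).

**Proof of (ii).** Choose a closed interval $\mathcal I\subset(u_-,u_+)$ of length greater than $4H_0$. We construct a function supported in $\mathcal I$ that is orthogonal to every $e^{-\theta_ju}$.

Let $h_j$ be the uniform density on $[-2/\theta_j,2/\theta_j]$, and define

$$D_jf=(1-\theta_j^{-1}\partial_u)(h_j*f).$$

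These operators commute. On compactly supported $L^2$ functions, $D_j$ preserves the integral and enlarges the support by at most $2/\theta_j$ on each side. Integration by parts shows that $\int(D_jf)\,e^{-\theta_ju}du=0$.

At frequency $\theta_jy/2$, the Fourier multiplier of $D_j$ has squared modulus $(1+y^2/4)\sin^2y/y^2$. This is at most 1. Indeed, the bound is immediate for $|y|\ge\pi$, and for $0<|y|<\pi$ it follows from $\sin^{-2}y\ge y^{-2}+1/3$. So $D_j$ is a contraction on $L^2$.

Let $\varphi_0$ be the uniform density on the interval of length $|\mathcal I|-4H_0$ concentric with $\mathcal I$. Then $\varphi=D_1\cdots D_m\varphi_0$ is supported in $\mathcal I$, has integral 1, and is orthogonal to every $e^{-\theta_ju}$. An affine combination of the checkpoints has residual $r=\sum_jb_je^{-\theta_ju}$, so

$$
1=\int\varphi\,(1-r)\,du\le(|\mathcal I|-4H_0)^{-1/2}\,\|1-r\|_{L^2(\mathcal I)} .
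$$

By Lemma A.3(iii), the density of $\varrho$ is bounded below on $\mathcal I$. Therefore, whenever $\sum_jb_j=1$,

$$
\mathcal Q(b):=\int\frac1u\Big(\sum_jb_j(1-e^{-\theta_ju})\Big)^2d\varrho(u)\ge c,
$$

where $c>0$ depends on $H_0$ but not on the checkpoints.

By (7), (12), (13) and Lemma A.3, uniformly in $b$,

$$\mathcal L_{\rm test}\ge\ell_0+\gamma\mu_*^2\,\mathcal Q(b)-o(1)(1+|b|^2).$$

The functions $1-e^{-\theta_ju}$ are linearly independent on $\mathcal I$, so $\mathcal Q$ is a fixed positive definite form. It absorbs the term $o(1)|b|^2$, and taking the infimum over $b$ proves (ii). ∎
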